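\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{hyp}{H}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\OO}{\mathcal O}
\newcommand{\FF}{\mathcal F}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}

\title{A parametric rate for the shape of a marginal hazard function from one censored realization of a separable Gaussian copula field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate a common marginal hazard function nonparametrically from $N$ right-censored durations recorded on a finer and finer grid in a fixed space-time domain. The durations have a Gaussian copula with a separable covariance, exponential in time and of Mat\'ern type with known index $\nu<1$ in $d$ space dimensions. The censoring field is continuous and may depend on the durations in any way. We prove that a positive hazard with at least $(d+1)/\min(2\nu,1)$ continuous derivatives is estimable, up to two constants, at the parametric rate $N^{-1/2}$. The rate is uniform on compact intervals of durations that the uncensored field crosses. One constant is estimable at rate $N^{-1/2}$ if the covariance is known, and at rate $N^{-1/(2d+2)}$ otherwise. The other is a single survival probability. For exponential covariances we show that this probability is not consistently estimable. When it and the covariance are given, the rate $N^{-1/2}$ is optimal, and for $d=1,2$ no smaller integer number of derivatives suffices. For a nonseparable exponential covariance, no estimator improves on the slower rate of independent sampling.
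\end{abstract}

\section{Introduction}\label{sec1}

Durations indexed by place and date are often collected densely over one region and one period. More data then means closer observations, whose correlation tends to one. This is the fixed-domain, or infill, regime. Empirical averages have random limits in it, so the usual estimators of marginal quantities are inconsistent \cite{lahiri}.

Loudy, Pambo Bello, Bouka and Nkiet \cite{source} study kernel and nearest-neighbor estimators of a common marginal hazard under censoring and spatio-temporal weak dependence. They give the rate $(\log N/N)^{2/5}$ on an increasing domain. Their main simulation model is a Gaussian copula with a separable exponential covariance. They set infill sampling aside because very close sites should add little information. We ask how much such sites reveal about the hazard in that model.

Much is known about covariance parameters. Ying \cite{ying} proved that the variance and both ranges of a separable Ornstein--Uhlenbeck sheet are estimable under infill. Zhang \cite{zhang} showed that this fails for isotropic Mat\'ern fields in dimension at most three. For transformed Gaussian fields, Chan and Wood \cite{chanwood} estimate the fractal dimension, and Bevilacqua and Araya \cite{bevilacqua} study kriging. Bachoc et al.\ \cite{bachoc} estimate covariance parameters on increasing domains. These works do not aim at the marginal law. The closest nonparametric problem is that of recovering a diffusion coefficient from one densely observed path \cite{florens,hoffmann}. There one smooths squared increments against the level, and obtains the classical rate $N^{-\beta/(2\beta+1)}$ for smoothness $\beta$ at the levels that the path visits.

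Our objective is to show that separability in space and time changes this rate. At the durations that are visited, a sufficiently smooth hazard can be recovered at the rate $N^{-1/2}$ up to two constants, and up to one if the covariance is known. Thus, given the covariance and one survival probability, $N$ strongly dependent observations estimate the hazard faster than $N$ independent ones can. The censoring may be informative, provided that it is continuous.

The reason is the following expansion of a mixed space-time increment of a Gaussian field $Z$:
\begin{equation}\label{idea}
\Delta_s\Delta_t\,\theta(Z)\approx\theta'(Z)\,\Delta_s\Delta_tZ+\theta''(Z)\,\Delta_sZ\,\Delta_tZ .
\end{equation}
The last term is familiar from stochastic calculus in the plane \cite{wongzakai}. Under separability the two terms have the same order, so each small cell of the grid carries a fixed amount of information on $\theta''/\theta'$. The hazard involves only the integral $\log\theta'$ of this function, and integration removes the cost of smoothing.

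Section~\ref{sec2} defines the estimators, and Section~\ref{sec3} states the assumptions and results. Section~\ref{sec4} applies them to the models of \cite{source}. Section~\ref{sec5} concludes, and Section~\ref{sec6} contains the proofs.

\section{Estimation of a common marginal hazard function on a fixed domain}\label{sec2}

Let $\mathcal D=[0,1]^d\times[0,1]$, $d\geqslant1$, with points $p=(s,t)$. Let $\T(p)$ be the survival time and $C(p)$ the censoring time at $p$. We observe
\[
X(p)=\min\{\T(p),C(p)\},\qquad \delta(p)=\mathbf 1_{\{\T(p)\leqslant C(p)\}},\qquad p\in\Lambda_m=\{1/m,\dots,1\}^{d+1},
\]
so that $N=m^{d+1}$. All the $\T(p)$ have the same distribution function $F$ and hazard $\lambda$. With $\Phi$ the standard normal distribution function, put $\psi=\Phi^{-1}\circ F$ and $Z=\psi(\T)$. Then $\lambda=\psi'\cdot(\lambda_\Phi\circ\psi)$, where $\lambda_\Phi=\Phi'/(1-\Phi)$.

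Fix nondegenerate compact intervals $J,J'\subset(0,\infty)$, with $J$ in the interior of $J'$, and a point $x_0\in J$. For a function $L$ on $J'$ let $\Psi_L(x)=\int_{x_0}^xe^{L(y)}dy$, extended by constants beyond $J'$. Set
\[
\lambda_{L,u,v}(x)=v\,e^{L(x)}\,\lambda_\Phi\big(u+v\Psi_L(x)\big).
\]
On $J'$ we have $\lambda=\lambda_{L_0,u_0,v_0}$, where
\[
u_0=\Phi^{-1}(F(x_0)),\qquad v_0=\psi'(x_0),\qquad L_0=\log(\psi'/v_0).
\]
We call $u_0$ the \emph{location}, $v_0$ the \emph{scale} and $L_0$ the \emph{shape} of the hazard.

\paragraph{Increments.}
The construction uses the index $\nu$ and the integer $\beta$ of Section~\ref{sec3}. Put $h=m^{-\min(\nu,1/2)}$. As in \cite{istaslang}, we use differences of high order to weaken spatial correlations. Fix an odd integer $q\geqslant d/2+2$. Let $a_{q-2k}=(-1)^k\binom qk$ for $0\leqslant k\leqslant q$, and $a_j=0$ for other $j$. Then $a_{-j}=-a_j$, and $\sum_ja_jj^l=0$ for $0\leqslant l<q$.

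Write $s^{(j)}=s+(j/m,0,\dots,0)$. A \emph{cell} is a point $c=(s,t)\in\Lambda_m$ such that $ms_1$ is a multiple of $2q+1$ and the points $(s^{(j)},t)$, $(s^{(j)},t+1/m)$, $|j|\leqslant q$, lie in $\Lambda_m$. We write $c\subset Q$ when all these points lie in $Q$. For a field $V$ define
\begin{align*}
A_c(V)&=\tfrac12m^{\nu}\sum\nolimits_ja_j\{V(s^{(j)},t+1/m)+V(s^{(j)},t)\},\\
B_c(V)&=m^{1/2}\{V(s,t+1/m)-V(s,t)\},\\
D_c(V)&=m^{\nu+1/2}\sum\nolimits_ja_j\{V(s^{(j)},t+1/m)-V(s^{(j)},t)\}.
\end{align*}
The product $A_cD_c$ is proportional to the change in a squared spatial increment over one time step. On the Gaussian scale this change is uncorrelated with the change $B_c$ in level. We look for a transformation of the data that has this property.

\paragraph{The shape.}
Enumerate as $Q_1,Q_2,\dots$ the closed nondegenerate axis-parallel boxes in $\mathcal D$ with rational corners. Let $\|\varphi\|_*=\|\varphi'\|_1+h\|\varphi''\|_1$, and define
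\[
\mathcal U_m(L)=\sup_n\ \sup_\varphi\ \frac1{n^2\sqrt N}\Big|\sum_{c\subset Q_n}\varphi(X(c))\,A_c(V)B_c(V)D_c(V)\Big|,\qquad V=\Psi_L(X).
\]
Here $n$ ranges over the boxes that contain no censored observation, and $\varphi$ over the $C^2$ functions supported in $J$ with $\|\varphi\|_*\leqslant1$. The estimator $\widehat L$ minimizes
\begin{equation}\label{crit}
\mathcal U_m(L)+\|L\|_{C^\beta(J')}\quad\text{over } L\in C^\beta(J')\text{ with }L(x_0)=0,
\end{equation}
to within an additive error of $1$. The criterion is continuous in $L$, so $\widehat L$ can be chosen measurably from a countable dense set.

\paragraph{The scale.}
Let $J_0$ be the middle third of $J$. Let $Q_{\widehat n}$ be the first box that contains a cell and whose observations are all uncensored and in $J_0$. Denote by $\bar A,\bar B,\bar D$ the averages of $A_c(V)^2,B_c(V)^2,D_c(V)^2$ over $c\subset Q_{\widehat n}$, for $V=\Psi_{\widehat L}(X)$. With $\sigma_D^2=\Var D_c(Z)$, put
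\[
\widetilde v=(\sigma_D^2/\bar D)^{1/2},\qquad \widehat v=\{\bar D/(\bar A\bar B)\}^{1/2},
\]
each being set to $1$ when undefined. Only $\widetilde v$ requires the covariance to be known.

\section{Assumptions and Results}\label{sec3}

\subsection{Observable durations}

On a bounded domain the field visits a bounded set of durations, and censoring hides some of them. As in the diffusion problem \cite{hoffmann}, the results concern the levels that are seen. Define the random open set
\[
\OO=\bigcup_{n:\ \T\leqslant C\text{ on }Q_n}\Big(\min_{Q_n}\T,\ \max_{Q_n}\T\Big).
\]
For continuous $\T$ and $C$, it contains every value that $\T$ takes on $\{\T<C\}$, except possibly the countably many local extreme values. We say that $Y_m=O_\PP(r_m)$ \emph{on an event} $E$ if $\mathbf 1_EY_m/r_m$ is bounded in probability as $m\to\infty$.

\subsection{Assumptions}

\begin{hyp}
The field $Z$ is continuous, centered and Gaussian, with
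\[
\Cov\{Z(s,t),Z(s',t')\}=\rho(s-s')\,e^{-b|t-t'|},\qquad b>0.
\]
For some $\nu\in(0,1)$, the correlation function $\rho$ has a spectral density bounded below by a positive multiple of $(1+|\omega|)^{-d-2\nu}$. It is smooth away from $0$, and $|\partial^\gamma\rho(s)|\,|s|^{|\gamma|-2\nu}$ is bounded on $0<|s|\leqslant\sqrt d$ for each multi-index $\gamma\ne0$.
\end{hyp}

\begin{hyp}
$F$ is an increasing homeomorphism of $(0,\infty)$ onto $(0,1)$. On $J'$, the hazard is positive and of class $C^\beta$, for an integer $\beta\geqslant(d+1)/\min(2\nu,1)$.
\end{hyp}

\begin{hyp}
The field $C$ has continuous paths with values in $(0,\infty]$.
\end{hyp}

\begin{remark}\leavevmode
\begin{itemize}
\item H1 holds for Mat\'ern correlations of index $\nu<1$. In particular it holds for $\rho(s)=e^{-a|s|}$, with $\nu=1/2$. No parametric form is imposed on $\rho$.
\item H2 makes $\psi$ a $C^{\beta+1}$ diffeomorphism on $J'$. For $\nu\geqslant1/2$ it asks for $d+1$ derivatives.
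\item H3 leaves the joint law of $C$ and $\T$ arbitrary. It covers censoring at a cutoff date, $C(s,t)=t^\star-t$ with $t^\star>1$. It excludes censoring drawn independently at each site.
\item The event $\{J\subset\OO\}$ has positive probability if, for example, $C$ is independent of $\T$ and exceeds $\max J'$ somewhere with positive probability. Indeed, the Cameron--Martin space of $Z$ contains all smooth functions, so the law of $Z$ has full support.
\end{itemize}
\end{remark}

\subsection{Results}

Our main theorem gives the parametric rate for the shape. It uses no knowledge of the covariance other than $\nu$.

\begin{theorem}\label{th1}
Under H1, H2 and H3, on the event $\{J\subset\OO\}$,
\[
\sup_{x\in J}|\widehat L(x)-L_0(x)|+\sup_{x\in J}\big|\lambda_{\widehat L,u_0,v_0}(x)-\lambda(x)\big|=O_\PP(N^{-1/2}).
\]
\end{theorem}

The second theorem replaces the scale by its estimate, so that only the number $F(x_0)$ remains.

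\begin{theorem}\label{th2}
Under H1, H2 and H3, on the event $\{J\subset\OO\}$,
\[
\sup_{x\in J}\big|\lambda_{\widehat L,u_0,\widetilde v}(x)-\lambda(x)\big|=O_\PP(N^{-1/2}),\qquad
\sup_{x\in J}\big|\lambda_{\widehat L,u_0,\widehat v}(x)-\lambda(x)\big|=O_\PP(m^{-1/2}).
\]
\end{theorem}

For the lower bounds, fix an increasing $C^\infty$ diffeomorphism $\psi_*:(0,\infty)\to\R$. For an integer $\beta\geqslant1$, let $\mathcal G_\beta$ be the set of increasing homeomorphisms $\psi:(0,\infty)\to\R$ that are $C^{\beta+1}$ on $J'$ and satisfy
\[
\psi(x_0)=\psi_*(x_0),\qquad \|\log\psi'-\log\psi_*'\|_{C^\beta(J')}\leqslant1.
\]
Thus $F(x_0)$ is known in $\mathcal G_\beta$. We call $r_m$ a \emph{lower rate} over a family of laws if, for some $\varepsilon>0$,
\[
\liminf_{m\to\infty}\ \inf_{\check\lambda}\ \sup_\PP\ \PP\big(J\subset\OO,\ |\check\lambda-\lambda(x_0)|\geqslant\varepsilon r_m\big)>0.
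\]
The infimum is over all estimators and the supremum is over the family.

\begin{theorem}\label{th3}
Suppose that there is no censoring. In (a)--(c), let $Z$ be centered Gaussian with covariance $e^{-a|s-s'|}e^{-b|t-t'|}$.
\begin{enumerate}
\item[(a)] For known $a,b$, the constant $1$ is a lower rate over $\{\psi_*+u:|u|\leqslant1\}$. Neither $\lambda(x_0)$ nor $F(x_0)$ is consistently estimable in this family.
\item[(b)] For known $a,b$, both $N^{-1/2}$ and
\[
\min\big\{N^{-\beta/(2\beta+1)},\ m^{-\beta(d+3)/(2\beta+3)}\big\}
\]
are lower rates over $\mathcal G_\beta$. The second is of larger order than $N^{-1/2}$ when $\beta<3(d+1)/4$.
\item[(c)] If $d\leqslant3$ and $a$ is only known to lie in an open interval, then $m^{-1/2}$ is a lower rate over $\mathcal G_\beta$.
\item[(d)] Suppose instead that $Z$ has the nonseparable covariance $e^{-|R(p-p')|}$, with $R$ a known invertible matrix. Then $N^{-\beta/(2\beta+1)}$ is a lower rate over $\mathcal G_\beta$.
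\end{enumerate}
\end{theorem}

\begin{remark}\label{unif}
For a fixed covariance and no censoring, Theorems~\ref{th1} and~\ref{th2} hold uniformly over $\mathcal G_\beta$ (see Section~\ref{pf2}). So $N^{-1/2}$ is the minimax rate in the setting of (b) when $\beta\geqslant d+1$. For $d=1,2$ we have $d<3(d+1)/4$, and therefore $d+1$ is the least integer $\beta$ for which this is true.
\end{remark}

\section{Application to Exponential Space-Time Models}\label{sec4}

Take the Gaussian copula fields of \cite{source}, with $d=2$, and place their $m^3$ observation points in a fixed cube. The censoring field is continuous. The Weibull, log-logistic, Gompertz and bathtub hazards used there are smooth and positive on $(0,\infty)$. In the separable case H1--H3 therefore hold with $\nu=1/2$ and $\beta=3$, and one may take $q=3$. For hazards with three derivatives, the results are as follows.

\begin{center}
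\begin{tabular}{llcc}
\toprule
Covariance & Known quantities & Upper rate & Lower rate\\
\midrule
separable & covariance, $F(x_0)$ & $m^{-3/2}$ & $m^{-3/2}$\\
separable & $F(x_0)$ & $m^{-1/2}$ & $m^{-1/2}$\\
separable & covariance & --- & $1$\\
nonseparable & covariance, $F(x_0)$ & --- & $m^{-9/7}$\\
\bottomrule
\end{tabular}
\end{center}

The rate $m^{-9/7}=N^{-3/7}$ is the classical pointwise rate for independent observations \cite{tsybakov}.

\section{Conclusion}\label{sec5}

In the separable models studied here, dense sampling of a fixed domain determines a smooth marginal hazard, on an interval of observed durations, up to one survival probability. The shape of the hazard is recovered at the parametric rate, even under informative continuous censoring.

Several questions remain. In the exponential model, the exact smoothness threshold on the H\"older scale lies between $3(d+1)/4$ and $d+1$. We have determined neither this threshold nor the minimax rate below it. The argument needs exact separability and no measurement error. We have not studied the computation of \eqref{crit} or its finite-sample behavior.

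\section{Proofs}\label{sec6}

The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $m$. We use four known results.
\begin{enumerate}
\item[(F1)] \emph{Meyer's inequality} \cite[Section 1.5]{nualart}. For a vector field $U$ in the Sobolev space $W^{1,4}$ of the standard Gaussian measure on $\R^n$,
\[
\E|\langle U(x),x\rangle-\dv U(x)|^4\lesssim\E|U|^4+\E\|\nabla U\|_{HS}^4,
\]
with a constant independent of $n$.
\item[(F2)] Almost surely, the occupation density of Brownian motion on a fixed time interval is continuous, and is positive in the interior of the range \cite{ray}.
\item[(F3)] \emph{The Landau--Kolmogorov inequality.} On a compact interval, $\|g^{(j)}\|_\infty\lesssim\|g\|_\infty^{1-j/\beta}\|g\|_{C^\beta}^{j/\beta}$ for $0\leqslant j\leqslant\beta$.
\item[(F4)] For $d\leqslant3$, the centered Gaussian laws on $[0,1]^d$ with covariances $\sigma^2e^{-a|s|/\sigma^2}$, $\sigma>0$, are all equivalent \cite[Theorem 2]{zhang}.
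\end{enumerate}

Put $I=\psi(J)$, $I'=\psi(J')$ and $\kappa=d/\nu+2>3$. By H2, $\beta\geqslant2$ and $h^\beta\leqslant N^{-1/2}$. By H1, the correlations of $Z$ on $\mathcal D$ stay away from $-1$, and
\begin{equation}\label{vario}
\Var\{Z(s,t)-Z(s',t')\}\asymp|s-s'|^{2\nu}+|t-t'|.
\end{equation}
Write $A_c,B_c,D_c$ for $A_c(Z),B_c(Z),D_c(Z)$, and $\sigma_A^2,\sigma_B^2,\sigma_D^2$ for their variances. For $c=(s,t)$ and $|j|\leqslant q$, let
\begin{gather*}
M_c=Z(s,t),\qquad \xi_{c,j}=m^\nu\{Z(s^{(j)},t)-M_c\},\\
\zeta_{c,j}=m^{\nu+1/2}\{Z(s^{(j)},t+1/m)-Z(s^{(j)},t)-Z(s,t+1/m)+M_c\},\\
\Gamma_c^2=1+B_c^2+\sum\nolimits_j(\xi_{c,j}^2+\zeta_{c,j}^2),\\
M_{c,j}^\tau=M_c+\tau_1m^{-\nu}\xi_{c,j}+\tau_2m^{-1/2}B_c,\qquad\tau\in[0,1]^2.
\end{gather*}
Every moment of $\Gamma_c$ is bounded, and
\begin{equation}\label{AD}
D_c=\sum\nolimits_ja_j\zeta_{c,j},\qquad A_c=\sum\nolimits_ja_j\xi_{c,j}+\tfrac12m^{-1/2}D_c.
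\end{equation}
The values of $Z$ at the points of the cell lie in $I_c=[M_c-3h\Gamma_c,M_c+3h\Gamma_c]$. By Markov's inequality, $\max_ch\Gamma_c\to0$ in probability.

\subsection{Technical Lemmas}

We assume H1 throughout this subsection, and $Q$ denotes one of the boxes $Q_n$.

\begin{lemma}\label{lm1}\leavevmode
\begin{enumerate}
\item[(i)] $D_c$ is independent of $(M_c,A_c,B_c)$, and $A_c$ is independent of $(M_c,B_c)$. The variances $\sigma_A^2,\sigma_B^2,\sigma_D^2$ are of order one, and $\sigma_A^2\sigma_B^2/\sigma_D^2=(1+e^{-b/m})/2$.
\item[(ii)] The sums over $c'$ of $|\Cov(D_c,D_{c'})|$, $|\Cov(A_c,A_{c'})|$ and $|\Cov(B_c,B_{c'})|$ are $O(1)$, $O(m)$ and $O(m^d)$ respectively.
\item[(iii)] For $\varepsilon>0$, the covariances of $A_c$ and $B_c$ with $M_c,M_{c'},A_{c'},B_{c'}$ tend to zero uniformly over $|s-s'|\geqslant\varepsilon$, $t\ne t'$.
\item[(iv)] If $\Pi$ is the orthogonal projection in $L^2(\PP)$ onto the span of all the $D_c$, then $\|\Pi M_c\|_{L^2(\PP)}\lesssim h$.
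\end{enumerate}
\end{lemma}

\begin{proof}
By separability we may identify $Z(s,t)$ isometrically with a tensor $\mathsf x_s\otimes\mathsf y_t$, where $\langle\mathsf x_s,\mathsf x_{s'}\rangle=\rho(s-s')$ and $\langle\mathsf y_t,\mathsf y_{t'}\rangle=e^{-b|t-t'|}$. Put $\mathsf a_s=m^\nu\sum_ja_j\mathsf x_{s^{(j)}}$ and $\mathsf b_t=m^{1/2}(\mathsf y_{t+1/m}-\mathsf y_t)$. Then
\[
M_c=\mathsf x_s\otimes\mathsf y_t,\quad A_c=\mathsf a_s\otimes\tfrac12(\mathsf y_t+\mathsf y_{t+1/m}),\quad B_c=\mathsf x_s\otimes\mathsf b_t,\quad D_c=\mathsf a_s\otimes\mathsf b_t.
\]
By symmetry, $\mathsf a_s\perp\mathsf x_s$ and $\mathsf b_t\perp\mathsf y_t+\mathsf y_{t+1/m}$. Direct calculation gives $\|\mathsf b_t\|\asymp1$ and $|\langle\mathsf b_t,\mathsf y_{t'}\rangle|\lesssim m^{-1/2}$, as well as $|\langle\mathsf b_t,\mathsf b_{t'}\rangle|\lesssim1/m$ for $t\ne t'$. With $k=m(s-s')$,
\begin{equation}\label{decay}
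|\langle\mathsf a_s,\mathsf x_{s'}\rangle|\lesssim m^{-\nu}(1+|k|)^{2\nu-q},\qquad
|\langle\mathsf a_s,\mathsf a_{s'}\rangle|\lesssim(1+|k|)^{2\nu-2q}.
\end{equation}
For $|k|\leqslant4q$ this follows from $\sum a_j=0$ and \eqref{vario}. For larger $k$ it follows from Taylor's formula at orders $q$ and $2q$. By the choice of $q$, the first bound is square summable over $k\in\mathbb Z^d$ and the second is summable.

Restrict the spectral integral to $[-\pi m,\pi m]^d$ and use Parseval's identity. For real coefficients $y_s$ on the spatial grid, this gives
\begin{equation}\label{eig}
\Big\|\sum\nolimits_sy_s\mathsf x_s\Big\|^2\gtrsim m^{-2\nu}\sum\nolimits_sy_s^2.
\end{equation}
Distinct vectors $\mathsf a_s$ coming from cells involve disjoint sets of sites. Their Gram matrix is therefore bounded below by a positive constant. Statements (i)--(iii) now follow by multiplying spatial and temporal inner products. For (iv), $\|\Pi M_c\|^2$ is at most the squared norm of the projection of $\mathsf x_s$ onto the span of the $\mathsf a_{s'}$. This is $\lesssim\sum_{s'}\langle\mathsf a_{s'},\mathsf x_s\rangle^2\lesssim m^{-2\nu}\leqslant h^2$.
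\end{proof}

A \emph{weighted occupation measure} is a fixed finite linear combination of random signed measures of the form
\[
W(g)=\frac1N\sum_{c\subset Q}P_c\int g(M_{c,j}^\tau)\,\pi(d\tau).
\]
Here $\pi$ is a probability on $[0,1]^2$, and $P_c$ is a fixed polynomial in $A_c$, $B_c$ and the $\xi_{c,i},\zeta_{c,i}$. We write $w$ for the convolution of $W$ with the $N(0,h^2)$ density, and $\FF$ for the Fourier transform.

\begin{lemma}\label{lm2}
For a weighted occupation measure, $\E|\FF w(\omega)|^2\lesssim(1+|\omega|)^{-\kappa}$. Moreover, there is a random variable $\mathcal N(W)$ with $\E\mathcal N(W)^2\lesssim1$ such that, for all compactly supported $g\in C^1$ and all $z\in\R$,
\begin{align}
\|w\|_2+\|w'\|_2+h\|w''\|_2&\lesssim\mathcal N(W),\label{w1}\\
\Big|W(g)-\int gw\Big|&\lesssim\mathcal N(W)\,(h\|g\|_2+h^2\|g'\|_2),\label{w2}\\
\Big|W\Big(\frac1{1+(\cdot-z)^2/h^2}\Big)\Big|&\lesssim h\,\mathcal N(W).\label{w3}
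\end{align}
\end{lemma}

\begin{proof}
We first bound $\E|\FF W(\omega)|^2$. By Minkowski's inequality we may fix $j$ and $\tau$. Let $Y=M^\tau_{c,j}-M^\tau_{c',j}$ have variance $\varsigma^2$. For a polynomial $P$ and a centered vector $G$ jointly Gaussian with $Y$,
\[
\E[P(G)e^{i\omega Y}]=e^{-\omega^2\varsigma^2/2}\,\E P\big(G+i\omega\Cov(G,Y)\big).
\]
In our case $|\Cov(G,Y)|\lesssim\varsigma$, so $|\E P_cP_{c'}e^{i\omega Y}|\lesssim e^{-\omega^2\varsigma^2/4}$. Also $\varsigma^2\geqslant\frac12\Var(M_c-M_{c'})-O(h^2)$. Put $\omega_*=\min(|\omega|,1/h)$. For $|\omega|\geqslant1$, \eqref{vario} gives
\[
\E|\FF W(\omega)|^2\lesssim\frac1{N^2}\sum_{c,c'}e^{-\omega_*^2\Var(M_c-M_{c'})/8}
\lesssim\Big(\frac1m+\omega_*^{-1/\nu}\Big)^d\Big(\frac1m+\omega_*^{-2}\Big)\lesssim\omega_*^{-\kappa}.
\]
Hence $\E|\FF W(\omega)|^2\lesssim(1+|\omega|)^{-\kappa}+h^\kappa$ for all $\omega$. Multiplying by $e^{-h^2\omega^2}$ proves the first claim.

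Now define
\[
\mathcal N(W)^2=\int|\FF W(\omega)|^2\varpi(\omega)\,d\omega,\qquad\varpi(\omega)=\frac{1+\omega^2}{(1+h^2\omega^2)^2}.
\]
Its mean is $\lesssim1+h^{\kappa-3}\lesssim1$. Plancherel's theorem gives \eqref{w1}. The bounds \eqref{w2} and \eqref{w3} follow from Fourier inversion and the Cauchy--Schwarz inequality, using respectively
\[
(1-e^{-h^2\omega^2/2})^2/\varpi(\omega)\lesssim h^2+h^4\omega^2,\qquad\int e^{-2h|\omega|}\varpi(\omega)^{-1}d\omega\lesssim1.\qedhere
\]
\end{proof}

The measure that carries the signal in \eqref{idea} is
\[
W_Q(g)=\frac1N\sum_{c\subset Q}A_cB_c^2\sum_ja_j\xi_{c,j}\int_{[0,1]^2}g(M_{c,j}^\tau)\,d\tau.
\]
Let $w_Q$ be its smoothed version.

\begin{lemma}\label{lm3}
Almost surely, the occupation measure of $Z$ on $Q$ has a continuous density $\ell_Q$, which is positive on $(\min_QZ,\max_QZ)$. Moreover,
\[
\big\|(2q+1)\sigma_A^{-2}\sigma_B^{-2}\,w_Q-\ell_Q\big\|_\infty\to0\quad\text{in probability}.
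\]
\end{lemma}

\begin{proof}
Fix $\omega$. By \eqref{AD}, $\FF w_Q(\omega)$ differs from $N^{-1}\sum_{c\subset Q}A_c^2B_c^2e^{i\omega M_c}$ by $o(1)$ in $L^1(\PP)$. In this sum we may replace $A_c^2B_c^2$ by $\sigma_A^2\sigma_B^2$. Indeed, expand the second moment of the difference as an average over pairs of cells. The terms are bounded. For the pairs in Lemma~\ref{lm1}(iii) they tend to zero uniformly, since $(A_c,B_c)$ is asymptotically independent of the other variables. The remaining pairs have proportion $O(\varepsilon+1/m)$.

What is left is a Riemann sum, so
\[
(2q+1)\sigma_A^{-2}\sigma_B^{-2}\,\FF w_Q(\omega)\longrightarrow\int_Qe^{i\omega Z(p)}dp\quad\text{in }L^1(\PP).
\]
By Lemma~\ref{lm2}, the $L^1(\PP)$ norms of both sides are $\lesssim(1+|\omega|)^{-\kappa/2}$, which is integrable. Dominated convergence and Fourier inversion give the continuous density and the uniform convergence.

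For positivity, write $Q=S\times T$. For fixed $s$, the process $Z(s,\cdot)$ is an Ornstein--Uhlenbeck process. Its increments on $T$ have a law absolutely continuous with respect to that of a scaled Brownian motion. By (F2) and Fubini's theorem, almost surely and for almost every $s$, this path has a continuous occupation density $\ell_s$ that is positive in the interior of its range. Fatou's lemma, applied to shrinking intervals around $z$, gives $\ell_Q(z)\geqslant\int_S\ell_s(z)\,ds$ for every $z$.

Almost surely, no path $Z(s,\cdot)$ is constant on $T$. To see this, take distinct times $t_0,\dots,t_k\in T$ with $k>3d/\nu$. The map $s\mapsto(Z(s,t_l)-Z(s,t_0))_{1\leqslant l\leqslant k}$ is H\"older of order $\nu/2$, and has the same bounded density at each $s$. If it has a zero, then for all small $\varepsilon$ its norm is at most $\varepsilon^{\nu/3}$ at some point of an $\varepsilon$-net. That event has probability $O(\varepsilon^{k\nu/3-d})$, which tends to zero.

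Finally, let $\min_QZ<z<\max_QZ$. The sets $\{s:\max_TZ(s,\cdot)>z\}$ and $\{s:\min_TZ(s,\cdot)<z\}$ are nonempty and relatively open, and they cover the connected set $S$. They therefore meet in a set of positive measure, on which $\ell_s(z)>0$ almost everywhere.
\end{proof}

The next lemma controls the noise
\[
S_Q(f)=N^{-1/2}\sum_{c\subset Q}f(M_c)A_cB_cD_c.
\]
Writing weighted variations as Gaussian divergences is a standard device; see \cite{nnt}. Here we differentiate only along the span of the $D_c$, which attaches a factor $h$ to the derivative of $f$.

\begin{lemma}\label{lm4}
There are random variables $\Xi_Q$, with $\E\Xi_Q$ bounded uniformly in $Q$ and $m$, such that $|S_Q(f)|\leqslant\Xi_Q\|f\|_*$ for every $f\in C^2$ supported in $I$.
\end{lemma}

\begin{proof}
First let $f$ be bounded and Lipschitz, and put $U_c=f(M_c)A_cB_c$. Condition on the field $Z-\Pi Z$. What remains is a standard Gaussian vector in the span of the $D_c$. On that space consider the vector field $U=\sum_{c\subset Q}U_cD_c$. We have
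\[
\nabla U_c=f'(M_c)A_cB_c\,\Pi M_c+f(M_c)(B_c\,\Pi A_c+A_c\,\Pi B_c).
\]
By Lemma~\ref{lm1}(i), $\langle\nabla U_c,D_c\rangle=0$, so $\dv U=0$. By Lemma~\ref{lm1}(ii), the Gram matrix of the $D_c$ has bounded operator norm. Hence $|U|^2\lesssim\sum U_c^2$ and $\|\nabla U\|_{HS}^2\lesssim\sum|\nabla U_c|^2$. Now (F1) and Lemma~\ref{lm1}(iv) give
\begin{equation}\label{four}
\E S_Q(f)^4\lesssim\E\Big(\frac1N\sum_ck(M_c)\Gamma_c^4\Big)^2,\qquad k=f^2+h^2f'^2.
\end{equation}

Suppose that $k\leqslant2$ and $\int k\leqslant3\varepsilon$, with $\varepsilon\geqslant1/N$. By \eqref{vario}, for $c\ne c'$ the density of $(M_c,M_{c'})$ is $\lesssim|c-c'|^{-1}$. The average of this bound over pairs is $O(1)$, because $d+1\geqslant2$. By H\"older's inequality, the right side of \eqref{four} is then
\begin{equation}\label{small}
\lesssim\Big(\frac1{N^2}\sum_{c,c'}\E\,k(M_c)k(M_{c'})\Big)^{3/4}\lesssim(\varepsilon^2+\varepsilon/N)^{3/4}\lesssim\varepsilon^{3/2}.
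\end{equation}

Let $G(z)=(1-e^{-z/h})_+$ and $Y(y)=S_Q(G(\cdot-y))$. By \eqref{four}, $\E Y(y)^4\lesssim1$. The functions $G$ and $hG'$ take values in $[0,1]$ and have total variations $1$ and $2$. So \eqref{small} applies to differences of translates, and gives
\[
\E|Y(y)-Y(y')|^4\lesssim|y-y'|^{3/2}\qquad\text{for }|y-y'|\geqslant1/N.
\]
On the $l$th dyadic partition of $I$, the largest increment of $Y$ therefore has mean $O(2^{-l/8})$, down to a mesh of order $1/N$. The Lipschitz constant of $Y$ has mean $O(\sqrt N/h)$. The oscillation below that mesh thus has mean $O(1/(h\sqrt N))=O(1)$. Consequently $\Xi_Q=\sup_I|Y|$ has bounded mean.

Finally, for $f\in C^2$ supported in $I$, integration by parts gives $f=(f'+hf'')*G$. Hence $S_Q(f)=\int_I(f'+hf'')(y)Y(y)\,dy$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lm5}
Let $I_c\subset I'$, let $\theta\in C^2(I')$, and put $\Theta_c=\sup_{I_c}|\theta''|$. Up to errors $O(h\Theta_c\Gamma_c^2)$,
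\[
A_c(\theta(Z))=\theta'(M_c)A_c,\qquad B_c(\theta(Z))=\theta'(M_c)B_c,\qquad D_c(\theta(Z))=\theta'(M_c)D_c+R_c,
\]
where $R_c=B_c\sum_ja_j\xi_{c,j}\int_{[0,1]^2}\theta''(M^\tau_{c,j})\,d\tau$.
\end{lemma}

\begin{proof}
For $z,z'\in I_c$ we have
\[
\theta(z)-\theta(z')=\{\theta'(M_c)+O(h\Theta_c\Gamma_c)\}(z-z').
\]
Since $\sum a_j=0$, the quantity $A_c$ is a combination of purely spatial increments. This proves the first two formulas. For the third, put $M=M_c$, $x=m^{-\nu}\xi_{c,j}$, $y=m^{-1/2}B_c$ and $z=m^{-\nu-1/2}\zeta_{c,j}$. The $j$th rectangular increment of $\theta(Z)$ equals
\[
\theta(M+x+y+z)-\theta(M+x+y)+xy\int_{[0,1]^2}\theta''(M+\tau_1x+\tau_2y)\,d\tau.
\]
Apply the first display to the difference, multiply by $m^{\nu+1/2}a_j$, and sum over $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}

\emph{Step 1: the criterion is bounded.}
With probability tending to one, $M_c\in I$ implies $I_c\subset I'$ for every cell. In a box with no censored observation, $X=\T$ at all grid points. Also $\Psi_{L_0}=(\psi-u_0)/v_0$ on $J'$. Composition with $\psi$ or $\psi^{-1}$ changes $\|\cdot\|_*$ by a bounded factor. Lemma~\ref{lm4} therefore gives, on this event,
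\[
\mathcal U_m(L_0)\lesssim\sum_nn^{-2}\,\Xi_{Q_n}=O_\PP(1).
\]
The sum runs over all boxes, so the joint law of $C$ and $Z$ plays no role. By \eqref{crit},
\begin{equation}\label{basic}
\mathcal U_m(\widehat L)+\|\widehat L\|_{C^\beta(J')}=O_\PP(1).
\end{equation}
On $I'$ put
\[
\theta=\Psi_{\widehat L}\circ\psi^{-1},\qquad\eta=\log\theta'=(\widehat L-L_0)\circ\psi^{-1}-\log v_0.
\]
Then $\|\eta\|_{C^\beta(I')}=O_\PP(1)$. Since $\widehat L(x_0)=L_0(x_0)$, it suffices to bound the oscillation of $\eta$ on $I$.

\medskip\noindent\emph{Step 2: localization.}
Let $E_n$ be the event that each of the $n$ equal closed subintervals of $I$ lies in $(\min_QZ,\max_QZ)$ for some $Q\in\{Q_1,\dots,Q_n\}$ on which $\T\leqslant C$. If $J\subset\OO$, compactness shows that $E_n$ holds for all large $n$. Thus $\PP(\{J\subset\OO\}\setminus E_n)\to0$.

We may therefore fix a box $Q$ and a nondegenerate compact interval $I_1\subset I$, and work on
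\[
E=\{\T\leqslant C\text{ on }Q,\ I_1\subset(\min\nolimits_QZ,\max\nolimits_QZ)\}.
\]
We must show that the oscillation $\Delta$ of $\eta$ on $I_1$ is $O_\PP(N^{-1/2})$ on $E$.

Let $w=w_Q$, and consider the weighted occupation measure
\[
W^+(g)=N^{-1}\sum_{c\subset Q}\Gamma_c^{2\beta+6}g(M_c).
\]
Given $\varepsilon>0$, the lemmas and \eqref{basic} provide a constant $K$ with the following property. For large $m$, on $E$ and outside an event of probability $\varepsilon$, we have $w\geqslant1/K$ on $I_1$, the inclusions of Step 1 hold, and
\[
\mathcal U_m(\widehat L)+\|\eta\|_{C^\beta(I')}+\Xi_Q+\mathcal N(W_Q)+\mathcal N(W^+)+W^+(1)\leqslant K.
\]
The rest of the argument is deterministic, with constants that may depend on $K$, $Q$ and $I_1$.

Put $r=\Delta^{1/\beta}+h$. By (F3), $|\eta^{(j)}|\lesssim r^{\beta-j}$ on $I_1$ for $1\leqslant j\leqslant\beta$. Taylor's formula at the nearest point of $I_1$ gives
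\begin{equation}\label{ext}
|\theta''(z)|\lesssim|\eta'(z)|\lesssim\{r+\operatorname{dist}(z,I_1)\}^{\beta-1},\qquad z\in I'.
\end{equation}
We claim that, for all $z_1<z_2$ in $I_1$,
\begin{equation}\label{key}
|\eta(z_2)-\eta(z_1)|\lesssim N^{-1/2}+hr^{\beta-1}.
\end{equation}
This is clear if $z_2-z_1\leqslant2h$, so assume the contrary.

\medskip\noindent\emph{Step 3: the test function.}
Choose a smooth $\chi$ with values in $[0,1]$, supported in $[z_1,z_2]$ and equal to $1$ on $[z_1+h,z_2-h]$, such that $|\chi'|\lesssim h^{-1}$ and $|\chi''|\lesssim h^{-2}$. Define
\[
f=\frac{\chi}{\theta'^3w},\qquad f_1=\frac{\chi}{\theta'w}.
\]
By \eqref{w1}, the lower bound on $w$ and the $C^2$ bound on $\eta$, we have $\|\chi/w\|_*+\|f\|_*+\|f_1\|_*\lesssim1$.

Use $\varphi=f\circ\psi$ in the definition of $\mathcal U_m(\widehat L)$. This function is random, which is harmless: both the criterion and Lemma~\ref{lm4} are uniform over test functions. We obtain
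\[
\frac1N\sum_{c\subset Q}f(M_c)A_c(\theta(Z))B_c(\theta(Z))D_c(\theta(Z))=O(N^{-1/2}).
\]
By Lemma~\ref{lm5}, the product of the three increments is
\[
\theta'(M_c)^3A_cB_cD_c+\theta'(M_c)^2A_cB_cR_c+O(h\Theta_c\Gamma_c^6).
\]
When $M_c\in I_1$, \eqref{ext} gives $\Theta_c\lesssim(r\Gamma_c)^{\beta-1}$. The first term contributes $N^{-1/2}S_Q(\chi/w)=O(N^{-1/2})$. Hence
\begin{equation}\label{signal}
\frac1N\sum_{c\subset Q}f_1(M_c)A_cB_cR_c=O(N^{-1/2}+hr^{\beta-1}).
\end{equation}

\medskip\noindent\emph{Step 4: identification of the signal.}
In \eqref{signal}, move $f_1(M_c)$ inside the integral defining $R_c$, and replace it by $f_1(M^\tau_{c,j})$. Since $|M^\tau_{c,j}-M_c|\leqslant2h\Gamma_c$,
\[
|f_1(M_c)-f_1(M_{c,j}^\tau)|\leqslant5\Gamma_c^2\int\frac{|f_1'(z)|\,dz}{1+(M_c-z)^2/h^2}.
\]
If this difference is nonzero, one of the two points lies in $I_1$. In that case \eqref{ext} gives $|\theta''(M_{c,j}^\tau)|\lesssim(r\Gamma_c)^{\beta-1}$. By \eqref{w3} applied to $W^+$, the replacement costs $O(hr^{\beta-1}\|f_1'\|_1)=O(hr^{\beta-1})$.

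After the replacement, the left side of \eqref{signal} is exactly $W_Q(g)$, with $g=f_1\theta''=\chi\eta'/w$. We have
\[
\|g\|_2\lesssim r^{\beta-1},\qquad\|g'\|_2\lesssim h^{-1/2}r^{\beta-1}+r^{\beta-2}.
\]
As $h\leqslant r$, \eqref{w2} yields
\[
W_Q(g)=\int\chi\eta'+O(hr^{\beta-1})=\eta(z_2)-\eta(z_1)+O(hr^{\beta-1}).
\]
This proves \eqref{key}.

\medskip\noindent\emph{Step 5: conclusion.}
Taking the supremum in \eqref{key} gives
\[
\Delta\lesssim N^{-1/2}+h^\beta+h\Delta^{1-1/\beta}.
\]
Young's inequality absorbs the last term, so $\Delta\lesssim N^{-1/2}+h^\beta\lesssim N^{-1/2}$. This proves the bound for $\widehat L$. The bound for the hazard follows because $(L,v)\mapsto\lambda_{L,u_0,v}$ is locally Lipschitz for the uniform norm on $J$.\qed

\subsection{Proof of Theorem~\ref{th2}}\label{pf2}

If $J\subset\OO$, continuity provides a box on which $\T\leqslant C$ and $\T\in J_0$. Hence $\widehat n=O_\PP(1)$ on this event, and we may assume that $Q_{\widehat n}$ is a fixed box $Q$. The number of cells in $Q$ is of order $N$.

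Put $r=N^{-1/(2\beta)}$, so that $r\geqslant h$. By Theorem~\ref{th1} and (F3), uniformly on $I$,
\begin{equation}\label{theta}
\theta'-1/v_0=O_\PP(r^\beta),\qquad\theta''=O_\PP(r^{\beta-1}),\qquad\theta'''=O_\PP(r^{\beta-2}).
\end{equation}
Fix a smooth $\chi$ supported in $I$ and equal to $1$ near $\psi(J_0)$. With probability tending to one, $\chi=1$ on $I_c$ for every $c\subset Q$. Let $[\,\cdot\,]$ denote the average over these cells. Since $hr^{\beta-1}\leqslant r^\beta$ and $r^{2\beta-2}\leqslant r^\beta=N^{-1/2}$, Lemma~\ref{lm5} gives, up to errors $O_\PP(N^{-1/2})$,
\[
\bar A=v_0^{-2}[A_c^2],\qquad\bar B=v_0^{-2}[B_c^2],\qquad\bar D=v_0^{-2}[D_c^2]+2v_0^{-1}[D_cR_c].
\]
The cross term is a bounded multiple of $W(\chi\theta'')$ for a weighted occupation measure $W$. By \eqref{w2}, integration by parts, \eqref{w1} and \eqref{theta},
\[
W(\chi\theta'')=-\int(\theta'-1/v_0)(\chi w)'+O_\PP(hr^{\beta-1}+h^2r^{\beta-2})=O_\PP(N^{-1/2}).
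\]
For centered jointly Gaussian variables, $\Cov(Y^2,Y'^2)=2\Cov(Y,Y')^2$. Lemma~\ref{lm1}(ii) therefore gives
\[
[D_c^2]=\sigma_D^2+O_\PP(N^{-1/2}),\quad[A_c^2]=\sigma_A^2+O_\PP(m^{-d/2}),\quad[B_c^2]=\sigma_B^2+O_\PP(m^{-1/2}).
\]
With Lemma~\ref{lm1}(i), we obtain $\widetilde v=v_0+O_\PP(N^{-1/2})$ and $\widehat v=v_0+O_\PP(m^{-1/2})$. The local Lipschitz property used in Step 5 completes the proof.\qed

\begin{proof}[Proof of the uniformity in Remark~\ref{unif}]
Without censoring we can take $Q=\mathcal D$ and $I_1=I$ in Step 2. The bounds on $\psi$, $\psi^{-1}$ and the intervals involved are uniform over $\mathcal G_\beta$. The index $\widehat n$ is uniformly tight by the uniform continuity of $Z$. It remains to bound $\ell_{\mathcal D}$ from below on $I$.

Constants belong to the Cameron--Martin space, so $Z$ is the sum of a nondegenerate normal variable and an independent field. Hence $\min Z$ and $\max Z$ have bounded densities. Outside an event of probability $O(\varepsilon)$, the inclusion $J\subset\OO$ therefore implies $I\subset[\min Z+\varepsilon,\max Z-\varepsilon]$. On the latter interval, $\ell_{\mathcal D}$ has a positive minimum that does not depend on $\psi$.
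\end{proof}

\subsection{Proof of Theorem~\ref{th3}}

We use the two-point method \cite{tsybakov}. Let $P_0$ be the law of the data under $\psi_*$. The event
\[
\{\min\nolimits_{\Lambda_m}X<\min J,\ \max\nolimits_{\Lambda_m}X>\max J\}
\]
implies $J\subset\OO$. Its $P_0$-probability is at least some $p_0>0$, as one sees by looking at two opposite corners of the grid. Let $P_1$ be another law. Consider, under each law, the probability that this event occurs and the error is at least half the gap between the two values of $\lambda(x_0)$. These two probabilities sum to at least $p_0-\|P_0-P_1\|_{TV}$. By Pinsker's inequality, it suffices to find a gap of order $\varepsilon r_m$ with $\mathrm{KL}(P_1,P_0)\lesssim\varepsilon^2$, for small fixed $\varepsilon$.

Put $z_0=\psi_*(x_0)$ and $V=\psi_*(X)$, and let $\Sigma$ be the covariance matrix of $Z$ on $\Lambda_m$. For a smooth $g$ with $|g'|\leqslant1/2$, take the alternative $\psi=(\mathrm{id}+g)^{-1}\circ\psi_*$. Under it, $V=Z+g(Z)$. Gaussian integration by parts gives $\E\,g(Z)^\top\Sigma^{-1}Z=\sum_p\E g'(Z(p))$. The change of variables formula then yields
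\begin{align}
\mathrm{KL}(P_1,P_0)&=\tfrac12\E\,g(Z)^\top\Sigma^{-1}g(Z)+\sum_p\E\big[g'-\log(1+g')\big](Z(p))\notag\\
&\leqslant\tfrac12\E\,g(Z)^\top\Sigma^{-1}g(Z)+N\int g'^2\,d\Phi.\label{KL}
\end{align}
If $g(z_0)=0$, then $F(x_0)$ is unchanged and $\lambda(x_0)$ is divided by $1+g'(z_0)$.

\medskip\noindent(a) Take $g\equiv\varepsilon$. Since constants belong to the Cameron--Martin space, $\mathbf 1^\top\Sigma^{-1}\mathbf 1\lesssim1$, and \eqref{KL} is $O(\varepsilon^2)$. The alternative does not depend on $m$. It changes both $F(x_0)$ and $\lambda(x_0)$, because $\Phi$ and $\lambda_\Phi$ are strictly increasing.

\medskip\noindent(b) For the first rate, take $g(z)=\varepsilon N^{-1/2}(z-z_0)$. Since $\E Z^\top\Sigma^{-1}Z=N$, \eqref{KL} is $O(\varepsilon^2)$. For the second, fix $g_0\in C_c^\infty$ with $g_0(0)=0$ and $g_0'(0)=1$, and take
\begin{equation}\label{bump}
g(z)=\varepsilon\,l^{\beta+1}g_0\big((z-z_0)/l\big),\qquad l^\beta=r_m.
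\end{equation}
For small $\varepsilon$, both alternatives lie in $\mathcal G_\beta$. Applying \eqref{eig} to each factor of $\Sigma$ shows that its smallest eigenvalue is $\gtrsim m^{-2}$. So \eqref{KL} is
\[
\lesssim\varepsilon^2(m^2Nl^{2\beta+3}+Nl^{2\beta+1})\lesssim\varepsilon^2.
\]
Finally, $\beta(d+3)/(2\beta+3)<(d+1)/2$ is equivalent to $\beta<3(d+1)/4$.

\medskip\noindent(c) Let $\sigma=1+\varepsilon m^{-1/2}$. Take $g(z)=(\sigma-1)(z-z_0)$, and also replace $a$ by $a/\sigma^2$. Then $V$ has constant mean $(1-\sigma)z_0$ and spatial covariance $\sigma^2e^{-a|s|/\sigma^2}$. Up to a fixed constant, the spectral density of this covariance is
\[
f_\sigma(\omega)=(a^2\sigma^{-4}+|\omega|^2)^{-(d+1)/2}.
\]
For $1\leqslant\sigma\leqslant2$ we have $\partial_\sigma f_\sigma\asymp(1+|\omega|)^{-d-3}$. Hence $0\leqslant f_\sigma-f_1\lesssim(\sigma-1)(f_2-f_1)$.

Let $K_\sigma$ be the spatial covariance matrix, and put $T_\sigma=K_1^{-1/2}(K_\sigma-K_1)K_1^{-1/2}$. As quadratic forms, $0\leqslant T_\sigma\lesssim(\sigma-1)T_2$. By (F4) and the Feldman--H\'ajek theorem, $\|T_2\|_{HS}$ is bounded in $m$. Thus $\|T_\sigma\|_{HS}\lesssim\sigma-1$. The temporal factor is an $m\times m$ matrix common to both laws, so
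\[
\mathrm{KL}(P_1,P_0)\leqslant\tfrac m4\|T_\sigma\|_{HS}^2+\tfrac12(\sigma-1)^2z_0^2\,\mathbf 1^\top\Sigma^{-1}\mathbf 1\lesssim\varepsilon^2.
\]

\medskip\noindent(d) The spectral density is now $\gtrsim(1+|\omega|)^{-d-2}$ on $\R^{d+1}$. Identify the grid with $\{1,\dots,m\}^{d+1}$. For every vector $x$ on it,
\[
x^\top\Sigma x\gtrsim\int_{[-\pi,\pi]^{d+1}}|\FF x(\omega)|^2\,m^{d+1}(1+m|\omega|)^{-d-2}\,d\omega.
\]
On this cube, the reciprocal of the weight is $\lesssim1+m|\omega|^2$.

Given a vector $y$ on the grid, extend it to $\mathbb Z^{d+1}$ by reflections. Multiply the extension by a $(1/m)$-Lipschitz cutoff that equals $1$ on the grid and is supported within distance $O(m)$ of it. Call the result $\widetilde y$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
y^\top\Sigma^{-1}y=\sup_{x\neq0}\frac{(x^\top y)^2}{x^\top\Sigma x}\lesssim\int|\FF\widetilde y|^2(1+m|\omega|^2)\,d\omega\lesssim\sum_py_p^2+m\sum_{p\sim p'}(y_p-y_{p'})^2,
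\]
where $p\sim p'$ denotes neighboring grid points.

For neighbors, $Z(p)-Z(p')$ has variance $O(1/m)$. It is independent of $Z(p)+Z(p')$, which has a bounded density. Writing $g(Z(p))-g(Z(p'))$ as an integral of $g'$ therefore gives
\[
\E\{g(Z(p))-g(Z(p'))\}^2\lesssim\|g'\|_2^2/m.
\]
For the function \eqref{bump}, the bound \eqref{KL} is thus $\lesssim\varepsilon^2Nl^{2\beta+1}$. Taking $l=N^{-1/(2\beta+1)}$ completes the proof.\qed

\end{document}
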